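\documentclass{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\n}{\mathbf{n}}

\begin{document}

\title[Eigenvalues of the coherent fractional integral]{A sharp bound for all
eigenvalues of the coherent Riemann--Liouville integral}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $K$ be the difference of the left and right Riemann--Liouville integrals
of order $\alpha\in(0,1)$ on an interval, an operator for which
the fractional embedding of variational problems is coherent.
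We prove that, for every nonnegative weight $V\in L_{1/\alpha}$,
the $n$th positive eigenvalue of $iV^{1/2}KV^{1/2}$ is at most
\[
\frac{(2\pi)^{1-\alpha}}{\Gamma(\alpha/2)\Gamma(1+\alpha/2)}\,
\frac{\|V\|_{1/\alpha}}{n^{\alpha}},
\]
and that this is best possible for each $n$ and on every interval.
The result is a Cwikel--Lieb--Rozenblum inequality, with its sharp constant,
for the one-dimensional fractional Dirac operator.
It follows from an isoperimetric inequality for all eigenvalues
of a Dirac boundary problem on bounded simply connected domains
of the hyperbolic plane. As an application we obtain a sharp bound
on the Morse index in coherent variational problems,
under a lower bound on the Hessian of the Lagrangian.
\end{abstract}

\maketitle


\section{Introduction}

Fractional operators entered the calculus of variations through
Riewe's Lagrangian treatment of friction \cite{Riewe}.
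The subject now has Euler--Lagrange equations, multiplier rules
and existence theorems for operators with general kernels
\cite{Agrawal,BOT,OMT}, as well as a variational approach
to Sturm--Liouville problems \cite{KOM}. Exact quantitative results,
of the kind familiar from the classical theory, are much scarcer.

Odzijewicz, Malinowska and Torres \cite{OMT} studied isoperimetric problems
for a generalized fractional integral $K_P^\alpha$, and singled out
the parameter sets with $q=-p$. For these, direct embedding and least action
lead to the same equation, which is the coherence sought by Cresson
\cite{Cresson}. With the Riemann--Liouville kernel, their operator
is a multiple of $K={_aI_t^\alpha}-{_tI_b^\alpha}$.
A basic isoperimetric problem for it is
\[
\int_a^b V\,(Ky)^2\,dt\longrightarrow \textrm{extr},
\qquad \int_a^b \frac{y^2}{V}\,dt=1,
\]
with free endpoints and a positive weight $V$. The nonzero multipliers
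are the squares of the positive eigenvalues
$\lambda_1(V)\geq\lambda_2(V)\geq\cdots$ of $iV^{1/2}KV^{1/2}$.
The same numbers control the second variation of nonlinear coherent problems.

For a vibrating string of given mass, Krein \cite{Krein} found the extreme
values of every eigenvalue. We solve the corresponding problem for $K$.
For $0<\alpha<1$, every interval $(a,b)$ and every $n\geq1$,
we show in Theorem~\ref{thm:main} that
\begin{equation}
\label{eq:intro}
\sup_{V}\frac{\lambda_n(V)}{\|V\|_{1/\alpha}}=\frac{C_\alpha}{n^\alpha},
\qquad
C_\alpha=\frac{(2\pi)^{1-\alpha}}{\Gamma(\alpha/2)\Gamma(1+\alpha/2)},
\end{equation}
where $V$ ranges over the nonzero nonnegative functions in $L_{1/\alpha}(a,b)$.
The supremum is approached by $n$ equal and well separated bumps.
We do not classify optimal weights, and we do not treat
parameter sets with $q\neq-p$.

Bounds of the form $\lambda_n(V)\leq Cn^{-\alpha}\|V\|_{1/\alpha}$
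are known as Cwikel--Lieb--Rozenblum inequalities. With some constant $C$,
this one follows from Cwikel's theorem \cite{Cwikel}. The determination
of best constants in such inequalities is an old problem;
see \cite{FLW} for its history and \cite{HKRV} for estimates
that cover fractional operators. We know of no published result
that gives \eqref{eq:intro}. The case $n=1$ is a
Hardy--Littlewood--Sobolev inequality for an odd kernel,
whose even counterpart is due to Lieb \cite{Lieb}. Our concern
is the passage to all $n$. For a string one can cut the interval at the zeros
of an eigenfunction, but $K$ is nonlocal and the pieces do not decouple.

On the line, $iK$ is a multiple of the inverse of the fractional Dirac
operator. Maalaoui \cite{Maalaoui} gave an extension of
Caffarelli--Silvestre type \cite{CS} for that operator, and the explicit
solution from which our bumps are made. We use a two-dimensional form
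of the extension to replace the weight by a domain in the hyperbolic plane.
Comparison through level sets and isoperimetry goes back to
Talenti \cite{Talenti}, and was used in the hyperbolic plane
by Kulikov \cite{Kulikov}. The closest method is that of Ammari and Qiu
\cite{AQ}. They proved the Faber--Krahn inequality for the first
Dirac eigenvalue of a simply connected Euclidean domain
by means of the stream function of the Dirac current, a degree,
and the isoperimetric inequality. We use these three ingredients too.
The scheme in which an optimizing sequence splits into pieces
is familiar from the work of Karpukhin, Nadirashvili, Penskoi and Polterovich
on the Laplacian on the sphere \cite{KNPP}.

The additional idea is the following. The product of the two components
of the $n$th eigenfunction of a connected domain winds $2n-1$ times
around the boundary, whereas $n$ separate discs give a total of only $n$.
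The surplus compensates for the perimeter that a connected domain saves.
It appears in the first variation of the eigenvalue, and we exploit it
at a minimal counterexample.

Section~\ref{sec:prelim} introduces the operator and its extension.
Section~\ref{sec:mr} contains the oscillation theorem
(Theorem~\ref{thm:osc}), the isoperimetric inequality
(Theorem~\ref{thm:iso}), the proof of \eqref{eq:intro}
and its variational consequence (Corollary~\ref{cor:morse}).
Section~\ref{sec:ex} gives examples.


\section{Basic notions}
\label{sec:prelim}

We fix $0<\alpha<1$ and $-\infty\leq a<b\leq\infty$, and put $m=\alpha/2$.
The unit disc is $\D$, the unit circle is $\T$, normalized arc length
on $\T$ is $\sigma$, and $\rho=1-|z|^2$. Plane vectors are identified
with complex numbers. Functions are complex valued unless stated otherwise.

\begin{definition}[Coherent Riemann--Liouville integral]
The generalized fractional integral with parameter set
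$P=\langle a,t,b,p,q\rangle$ is \cite{Agrawal,OMT}
\[
K_P^{\alpha}f(t)=p\int_{a}^{t}k_{\alpha}(t,\tau)f(\tau)\,d\tau
+q\int_{t}^{b}k_{\alpha}(\tau,t)f(\tau)\,d\tau .
\]
We denote it by $K$ when $p=1$, $q=-1$ and
$k_\alpha(t,\tau)=(t-\tau)^{\alpha-1}/\Gamma(\alpha)$.
\end{definition}

The operator $K$ is bounded from $L_{2/(1+\alpha)}$ to $L_{2/(1-\alpha)}$
by the Hardy--Littlewood--Sobolev inequality. H\"older's inequality then gives
\begin{equation}
\label{eq:cont}
\|f_1Kf_2\|_{L_2\to L_2}\leq C\|f_1\|_{2/\alpha}\|f_2\|_{2/\alpha}.
\end{equation}
A \emph{weight} is a nonnegative function $V\in L_{1/\alpha}(a,b)$.
The operator $iV^{1/2}KV^{1/2}$ is self-adjoint. It is compact when $V$
is bounded and has bounded support, hence for all weights by \eqref{eq:cont}.
Complex conjugation shows that its spectrum is symmetric about zero.
We list its positive eigenvalues with multiplicity as
$\lambda_1(V)\geq\lambda_2(V)\geq\cdots$, adding zeros if necessary.
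Each $\lambda_n$ is continuous in $V\in L_{1/\alpha}$,
and is unchanged if $V$ is extended by zero to $\R$.

It is convenient to pass to the circle, where we define
\[
Tf(z)=\int_\T\frac{1-\bar z\omega}{|z-\omega|^{2-\alpha}}\,f(\omega)\,d\sigma(\omega).
\]

\begin{theorem}
\label{thm:circle}
Let $V$ be a weight on $\R$. For $t=\tan(\theta/2)$, $|\theta|<\pi$, put
$Q(e^{i\theta})=\left((1+t^2)/2\right)^\alpha V(t)$. Then
$\int_\R V^{1/\alpha}dt=2\pi\int_\T Q^{1/\alpha}d\sigma$, and $iV^{1/2}KV^{1/2}$
is unitarily equivalent to $\frac{2\pi}{\Gamma(\alpha)}Q^{1/2}TQ^{1/2}$.
\end{theorem}

\begin{proof}
We have $t'(\theta)=(1+t^2)/2$ and
\[
t(\theta_1)-t(\theta_2)=2\sin\tfrac{\theta_1-\theta_2}{2}
\sqrt{t'(\theta_1)t'(\theta_2)},\quad
1-e^{-i(\theta_1-\theta_2)}
=2i\sin\tfrac{\theta_1-\theta_2}{2}\,e^{-i(\theta_1-\theta_2)/2}.
\]
Comparing kernels, we see that the unitary map
$h\mapsto e^{-i\theta/2}\sqrt{2\pi t'(\theta)}\,h(t(\theta))$
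from $L_2(\R)$ to $L_2(\sigma)$ gives the equivalence.
\end{proof}

We shall work with solutions $\psi=(u,v)$ of the Dirac system
\begin{equation}
\label{eq:dirac}
\partial_{\bar z}u=\mu v,\qquad \partial_z v=\mu u,
\end{equation}
where the potential $\mu$ is positive. The potential associated with $T$
is $\mu_*=m/\rho$.

\begin{theorem}[Extension, \textrm{cf.} \cite{Maalaoui}]
\label{thm:ext}
For $f\in C(\T)$, the pair
\begin{equation}
\label{eq:ext}
(u,v)(z)=\rho^{-m}\int_\T\frac{(1-\bar z\omega,\;z-\omega)}{|z-\omega|^{2-\alpha}}\,f(\omega)\,d\sigma(\omega)
\end{equation}
solves \eqref{eq:dirac} in $\D$ with $\mu=\mu_*$. With
$c_\alpha=\Gamma(1-\alpha)/\Gamma(1-m)^2$, one has
\begin{equation}
\label{eq:limits}
\rho^m u(z)\to Tf(\omega),\qquad
\rho^{-m}\left(zu(z)-v(z)\right)\to c_\alpha\,\omega f(\omega)
\end{equation}
uniformly as $z\to\omega\in\T$.
\end{theorem}

\begin{proof}
The two kernels in \eqref{eq:ext} equal
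$(1-z\bar\omega)^{m-1}(1-\bar z\omega)^m$ and
$-\omega(1-z\bar\omega)^{m}(1-\bar z\omega)^{m-1}$.
The $\bar z$-derivative of the first is $-m\omega|z-\omega|^{\alpha-2}$,
and the $z$-derivative of the second is $m|z-\omega|^{\alpha-2}$.
This gives \eqref{eq:dirac}. The first limit holds because the kernel has
modulus $|z-\omega|^{\alpha-1}$, which is uniformly integrable. Finally,
\[
\rho^{-m}(zu-v)=\int_\T\frac{\rho^{1-\alpha}}{|z-\omega|^{2-\alpha}}\,
\omega f(\omega)\,d\sigma(\omega).
\]
This kernel is positive, tends to zero away from $z/|z|$, and has total mass
$\rho^{1-\alpha}{_2F_1}(1-m,1-m;1;|z|^2)\to c_\alpha$.
\end{proof}

Let $(u_0,v_0)$ be the extension of $f=1$. The binomial series gives
\begin{equation}
\label{eq:series}
\rho^m u_0=\sum_{j\geq0}\frac{(1-m)_j(-m)_j}{j!^2}|z|^{2j},\qquad
\rho^m v_0=mz\sum_{j\geq0}\frac{(1-m)_j^2}{j!\,(j+1)!}|z|^{2j}.
\end{equation}
By Gauss's summation formula, $T1$ is the constant
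\[
\lambda_*=\frac{\Gamma(\alpha)}{\Gamma(m)\Gamma(1+m)}.
\]
We equip $\D$ with the hyperbolic metric $2|dz|/\rho=(2/m)\mu_*|dz|$
and write $|\Omega|$ for hyperbolic area. A smooth bounded domain
of hyperbolic perimeter $\ell$ satisfies \cite{Osserman}
\begin{equation}
\label{eq:isop}
\ell^2\geq|\Omega|^2+4\pi|\Omega|.
\end{equation}

\begin{theorem}[The radial solution]
\label{thm:radial}
The function $X(r)=v_0(r)/u_0(r)$ is an increasing diffeomorphism of $(0,1)$.
For $\xi=X(r)$ and $\rho=1-r^2$, let $\A(\xi)=4\pi r^2/\rho$ and
$\ell_0=4\pi r/\rho$ be the hyperbolic area and perimeter of $\{|z|<r\}$,
and put $s=rX'(r)/X(r)$ and $\kappa(\xi)=m(1/\xi-\xi)$. Then
\begin{equation}
\label{eq:radial}
\xi\geq mr,\quad 1\leq s\leq\frac2\rho,\quad
\kappa(\xi)\ell_0=2\pi(s+1),\quad \xi\A'(\xi)=\frac{\ell_0^2}{2\pi s},
\end{equation}
and
\begin{equation}
\label{eq:asym}
\A(\xi)\sim4\pi\left(\frac{c_\alpha}{\lambda_*(1-\xi)}\right)^{1/\alpha}
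\quad\text{as }\xi\to1.
\end{equation}
\end{theorem}

\begin{proof}
The first sum in \eqref{eq:series} decreases from $1$ to $\lambda_*>0$,
and the second increases from $1$. Hence $X(r)/r$ increases from $m$,
which gives $\xi\geq mr$ and $s\geq1$. By \eqref{eq:limits},
$r-X(r)\sim c_\alpha\rho^\alpha/\lambda_*$. Since $\alpha<1$, the same is true
of $1-X(r)$, and \eqref{eq:asym} follows. On the positive real axis,
\eqref{eq:dirac} reads $u_0'=2\mu_*v_0$ and $v_0'+v_0/r=2\mu_*u_0$.
Therefore $s+1=2r\kappa(\xi)/\rho\leq2/\rho$. The last identity
in \eqref{eq:radial} is the chain rule.
\end{proof}

\begin{remark}
\label{rem:conf}
System \eqref{eq:dirac} is conformally covariant. If $\varphi$ is conformal, then
\[
\left(\sqrt{\varphi'}\;u\circ\varphi,\ \overline{\sqrt{\varphi'}}\;v\circ\varphi\right)
\]
is a solution for the potential $|\varphi'|\,\mu\circ\varphi$.
This transformation preserves $\int\mu^2$ and $\int\mu|\psi|^2$.
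Along a curve with unit normal $\n$, the function $\bar\n v$ transforms
like $u$, and the transformation is unitary for arc length.
\end{remark}


\section{Main results}
\label{sec:mr}

In Section~\ref{sec:bvp} we study a boundary eigenvalue problem
for \eqref{eq:dirac}. Potentials that are only square-integrable must be allowed,
because a minimal domain has no a priori regularity.
Section~\ref{sec:dom} describes how the eigenvalues depend on the domain,
and Section~\ref{sec:iso} bounds them in terms of its area.
We return to the operator $K$ in Section~\ref{sec:coh}.


\subsection{A boundary eigenvalue problem}
\label{sec:bvp}

We use two classical facts. First, functions $A$ in the Hardy space $H^2$
satisfy the Hardy--Littlewood inequality \cite[Theorem~5.11]{Duren}
\begin{equation}
\label{eq:HL}
\int_\D|A|^\beta\rho^{\beta/2-2}\leq C\|A\|_{H^2}^\beta,\qquad 2<\beta<\infty .
\end{equation}
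Second, the operators
\[
\mathcal{C}f(z)=\frac1\pi\int_\D\frac{f(w)}{z-w}\,d^2w,\qquad
\mathcal{B}f(z)=\frac1\pi\int_\D\frac{f(w)}{1-z\bar w}\,d^2w
\]
are bounded from $L_\beta(\D)$ to $W^{1,\beta}(\D)$ for $1<\beta<\infty$,
and $\partial_{\bar z}\mathcal{C}f=f$. This is the boundedness of the
Beurling transform and of the Bergman projection \cite{HKZ,Vekua}.
On $\T$, the function $\mathcal{C}f$ has only negative frequencies, and
$\bar z\,\overline{\mathcal{C}\bar f}=\mathcal{B}f$.

Let $\mathcal{X}=H^2+W^{1,4/3}(\D)$. By \eqref{eq:HL} and the Sobolev
and trace theorems, every $u\in\mathcal{X}$ lies in $L_4(\D)$, and $u(r\,\cdot)$
converges in $L_2(\T)$ as $r\to1$. In particular
$u-\mathcal{C}(\partial_{\bar z}u)\in H^2$.
For a positive $\mu\in L_2(\D)$, let $\mathcal{H}(\mu)$ be the space
of solutions of \eqref{eq:dirac} with $u,\bar v\in\mathcal{X}$.
Green's formula for $u_1\bar v_2$, which extends to $\mathcal{X}$ by density,
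gives for $\psi_1,\psi_2\in\mathcal{H}(\mu)$
\begin{equation}
\label{eq:green}
\langle u_1,\bar zv_2\rangle_\T
=2\int_\D\mu\,(u_1\bar u_2+v_1\bar v_2)
=\langle\bar zv_1,u_2\rangle_\T .
\end{equation}
Here the boundary products are taken with respect to arc length.

Let $\xi\in\R\setminus\{0\}$, $h\in L_2(\T)$, and let $\Pi_+$, $\Pi_-$
project onto nonnegative and negative frequencies. Write
$u=A+\mathcal{C}(\mu v)$ and $\bar v=B+\mathcal{C}(\mu\bar u)$
with $A,B\in H^2$, and compare frequencies on $\T$. It follows that
$\psi\in L_4(\D)$ belongs to $\mathcal{H}(\mu)$ and satisfies
$\bar zv-\xi u=h$ on $\T$ if and only if
\begin{equation}
\label{eq:integral}
\psi=\mathcal{R}_\xi(\mu\psi)+\left(-\xi^{-1}\Pi_+h,\ z\Pi_-h\right).
\end{equation}
The last pair is extended harmonically to $\D$, and
\[
\mathcal{R}_\xi(f_1,f_2)=\left(\mathcal{C}f_2+\xi^{-1}\mathcal{B}f_1,\
\overline{\mathcal{C}\bar f_1+\xi\,\mathcal{B}\bar f_2}\right).
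\]

\begin{definition}
A number $\xi>0$ is an \emph{eigenvalue} of $\mu$ if some nonzero
$\psi\in\mathcal{H}(\mu)$ satisfies $\bar zv=\xi u$ on $\T$.
For $0<\xi<1$, we denote by $N(\mu,\xi)$ the number of eigenvalues
in $[\xi,1/\xi]$, counted with multiplicity.
\end{definition}

The map $(u,v)\mapsto(\bar v,\bar u)$ preserves $\mathcal{H}(\mu)$
and exchanges the eigenvalues $\xi$ and $1/\xi$.

\begin{theorem}
\label{thm:S}
Let $\mu\in L_2(\D)$ be positive.
\begin{enumerate}
\item[(i)] For each $h\in L_2(\T)$ there is a unique $\psi\in\mathcal{H}(\mu)$
with $u+\bar zv=h$ on $\T$. The operator $S_\mu h=u-\bar zv$ is self-adjoint
and depends continuously in norm on $\mu\in L_2$. It has a complete system
of eigenfunctions. Its eigenvalues have finite multiplicity,
accumulate exactly at $\pm1$, and are the numbers $(1-\xi)/(1+\xi)$
with $\xi$ an eigenvalue of $\mu$.
\item[(ii)] The eigenfunctions of $\mu$ belong to $W^{1,\beta}(\D)$
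for all $\beta<2$. If $\mu\in L_\beta$ with $2<\beta<\infty$,
they belong to $W^{1,\beta}(\D)\subset C(\overline\D)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $2<\beta<\infty$, the map $\psi\mapsto\mathcal{R}_\xi(\mu\psi)$ has norm
at most $C\|\mu\|_2$ on $L_\beta(\D)$, and also from $L_4(\D)$ to $L_2(\T)$.
It is compact in both senses for bounded $\mu$, hence for all $\mu\in L_2$.

(i) Take $\xi=-1$ in \eqref{eq:integral}. If $h=0$, then \eqref{eq:green}
gives $-\|u\|_\T^2=2\int\mu|\psi|^2$, so $\psi=0$. By the Fredholm alternative
there is a solution operator $L_2(\T)\to L_4(\D)$, which is norm continuous
in $\mu$. Consequently $S_\mu$ is norm continuous and differs
from $\Pi_+-\Pi_-$ by a compact operator. By \eqref{eq:green},
$S_\mu$ is symmetric and
$\|h\|^2-\|S_\mu h\|^2=8\int\mu|\psi|^2>0$ for $h\neq0$.
The spectral assertions follow.

(ii) An eigenfunction satisfies $\psi=\mathcal{R}_\xi(\mu\psi)$.
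Given $4<\beta<\infty$, write $\mu=\mu_1+\mu_2$ with $\mu_1$ bounded and
$\|\mu_2\|_2$ so small that $\mathcal{R}_\xi\mu_2$ is a contraction
on $L_4$ and on $L_\beta$. Since $\mathcal{R}_\xi(\mu_1\psi)$ is bounded,
the Neumann series gives $\psi\in L_\beta$. Thus $\psi$ lies in every
$L_\beta$ with $\beta$ finite, and the first claim follows from the equation.
If $\mu\in L_\beta$ with $\beta>2$, the equation shows that $\psi$ is bounded,
and then that $\psi\in W^{1,\beta}$.
\end{proof}

By the min-max principle for $S_\mu^2$, one has $N(\mu,\xi)\geq J$
if and only if there is a $J$-dimensional subspace of $\mathcal{H}(\mu)$ on which
\begin{equation}
\label{eq:minmax}
\|u-\bar zv\|_\T\leq\frac{1-\xi}{1+\xi}\,\|u+\bar zv\|_\T .
\end{equation}

The next result plays the role of Sturm's oscillation theorem.

\begin{theorem}[Oscillation]
\label{thm:osc}
Let $\mu\in L_\beta(\D)$ be positive, $2<\beta<\infty$. Then all eigenvalues
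of $\mu$ are simple and different from $1$, and no eigenfunction
vanishes on $\T$. If $\xi_1>\xi_2>\cdots$ are the eigenvalues in $(0,1)$,
the component $u$ of the $n$th eigenfunction has winding number $n-1$ on $\T$.
\end{theorem}

\begin{proof}
Let $\psi$ be an eigenfunction with eigenvalue $\xi$. Since
$\partial_z(\bar uv)=\mu|\psi|^2$ is real, the field $\bar uv$ is curl free.
So there is a real function $\Psi\in C^1(\overline\D)$ with
\begin{equation}
\label{eq:Psi}
\nabla\Psi=\bar uv,\qquad\Delta\Psi=2\mu|\psi|^2 .
\end{equation}
On $\T$ the gradient $\xi|u|^2z$ is normal, so we may assume that $\Psi=0$ there.
As $\Psi$ is subharmonic and nonconstant, it is negative in $\D$,
and Hopf's lemma gives $\xi|u|^2>0$ on $\T$. Two independent eigenfunctions
with the same eigenvalue would have a combination vanishing at $z=1$.
Hence the eigenvalues are simple. If $\xi=1$, then $(\bar v,\bar u)$
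would be a multiple of $(u,v)$, and the winding number $j$ of $u$
would satisfy $j=-j-1$, which is impossible.

Now join $\mu$ to the constant $1$ by a segment. Along it, by
Theorem~\ref{thm:S}(i) and the facts just proved, $\xi_n$ is continuous and
its eigenfunction can be chosen continuously in $L_4$.
Each use of $\psi=\mathcal{R}_\xi(\mu\psi)$ lowers the reciprocal
of the Lebesgue exponent by $1/2-1/\beta$, so after finitely many steps we get
continuity in $C(\overline\D)$. The winding number is therefore constant.

For $\mu=1$, a complete system of eigenfunctions is given by the modified
Bessel functions
$\left(I_j(2r)e^{ij\theta},I_{j+1}(2r)e^{i(j+1)\theta}\right)$, $j\in\mathbb{Z}$,
with eigenvalues $x_j=I_{j+1}(2)/I_j(2)$. They satisfy $x_{-j-1}=1/x_j$
and $1/x_j=j+1+x_{j+1}$. Thus $1/(j+2)<x_j<1/(j+1)$ for $j\geq0$,
and $\xi_n=x_{n-1}$.
\end{proof}


\subsection{Dependence on the domain}
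\label{sec:dom}

\begin{definition}
A domain $\Omega$ is \emph{admissible} if it is simply connected
and $\overline\Omega\subset\D$. Given a Riemann map $\varphi:\D\to\Omega$,
we put $\mu_\Omega=|\varphi'|\,\mu_*\circ\varphi$ and
$N(\Omega,\xi)=N(\mu_\Omega,\xi)$. When Theorem~\ref{thm:osc} applies
to $\mu_\Omega$, its eigenvalues in $(0,1)$ are denoted by $\xi_n(\Omega)$.
\end{definition}

Note that $\|\mu_\Omega\|_2^2=m^2|\Omega|/4$, and that $\mu_\Omega\leq m/\rho$
by the Schwarz--Pick lemma. By Remark~\ref{rem:conf}, the eigenvalues
do not depend on the choice of $\varphi$, and eigenfunctions can be regarded
as solutions on $\Omega$ with potential $\mu_*$. If $\partial\Omega$ is smooth,
then $\varphi$ is a diffeomorphism up to the boundary \cite{Pommerenke}.
In that case \eqref{eq:minmax} can be tested directly on $\partial\Omega$,
with $\n$ in place of $z$, for solutions smooth on $\overline\Omega$.

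A sequence of domains may break into pieces, but no eigenvalue is lost.

\begin{theorem}[Compactness]
\label{thm:compact}
Fix an admissible domain $\Omega_0$.
\begin{enumerate}
\item[(i)] There is $C$ such that $\xi^2\leq C|\Omega|$ whenever
$\Omega\subset\Omega_0$ is admissible and $N(\Omega,\xi)\geq1$.
\item[(ii)] Let $\Omega_j\subset\Omega_0$ be admissible, $x_j\to\xi\in(0,1)$
and $N(\Omega_j,x_j)\geq J\geq1$. Then there are disjoint admissible domains
$G_1,\ldots,G_I\subset\Omega_0$ with
\[
\sum_i|G_i|\leq\liminf_j|\Omega_j|,\qquad\sum_iN(G_i,\xi)\geq J .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof, constants depend only on $\alpha$ and $\Omega_0$. Let $\psi$ be
an eigenfunction on $\Omega\subset\Omega_0$, with eigenvalue in $[\xi,1/\xi]$
and $\int_\Omega\mu_*|\psi|^2=1$. We apply the similarity principle \cite{Vekua}.
Both $w=u+\bar v$ and $w=i(u-\bar v)$ satisfy $\partial_{\bar z}w=\mu_*\bar w$.
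The function $\chi=\mathcal{C}(1_{\Omega\cap\{w\neq0\}}\mu_*\bar w/w)$ is bounded
by a constant, and $e^{-\chi}w$ is holomorphic in $\Omega$.

Let $\tilde\psi$ be the pull-back of $\psi$ to $\D$. By \eqref{eq:green},
$\|\tilde\psi\|_\T^2\leq4/\xi$. The pull-backs of the two functions $e^{-\chi}w$
lie in $H^2$, with norms at most $C\|\tilde\psi\|_\T$. Hence \eqref{eq:HL} yields
\begin{equation}
\label{eq:uniform}
\|\tilde\psi\|_4^2+\left(\int_\D|\tilde\psi|^3\rho^{-1/2}\right)^{2/3}\leq\frac C\xi .
\end{equation}
Since $1\leq\|\mu_\Omega\|_2\|\tilde\psi\|_4^2$, this proves (i).

Let $d_\Omega$ be the Euclidean distance to the complement of $\Omega$.
Koebe's theorem gives $\rho\mu_\Omega\leq Cd_\Omega\circ\varphi$.
By H\"older's inequality and \eqref{eq:uniform},
\begin{equation}
\label{eq:tight}
\int_{\{0<d_\Omega<\delta\}}\mu_*|\psi|^2
\leq\frac C\xi\left(\int_{\{d_\Omega\circ\varphi<\delta\}}\mu_\Omega^3\,\rho\right)^{1/3}
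\leq\frac{C\delta^{1/3}}{\xi}.
\end{equation}

To prove (ii), pass to a subsequence along which $|\Omega_j|$ tends to its
lower limit and $d_{\Omega_j}$ converges uniformly to a function $d$.
Put $G=\{d>0\}\subset\Omega_0$. Each compact subset of $G$ lies in $\Omega_j$
for large $j$, so $|G|\leq\lim|\Omega_j|$. Each component $G'$ of $G$ is
the kernel of every subsequence of $(\Omega_j)$ with respect to any of its points.
By Carath\'eodory's kernel theorem \cite[Theorem~1.8]{Pommerenke},
$G'$ is admissible, and the Riemann maps of $\Omega_j$, normalized
at a point of $G'$, converge locally uniformly to that of $G'$.

By \eqref{eq:green}, we can choose $J$ eigenfunctions on $\Omega_j$,
with eigenvalues in $[x_j,1/x_j]$, that are orthonormal for the weight $\mu_*$.
Along a further subsequence the eigenvalues converge in $[\xi,1/\xi]$ and,
by interior elliptic estimates, the eigenfunctions converge locally uniformly
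in $G$. By \eqref{eq:tight}, the $J$ limits are orthonormal on $G$.

Fix a component $G'$, and pull back one of these sequences by the corresponding
Riemann maps. The functions $\mu_{\Omega_j}\tilde\psi_j$ converge locally uniformly,
and they are bounded in $L_{4/3}$ by \eqref{eq:uniform}. So they converge weakly
in $L_{4/3}$, and equation \eqref{eq:integral} with $h=0$ passes to the limit.
The restriction of each limit to $G'$ is therefore zero or an eigenfunction
with eigenvalue in $[\xi,1/\xi]$. Since the limits are linearly independent,
$\sum_{G'}N(G',\xi)\geq J$, and finitely many components suffice.
\end{proof}

We now shrink a domain along the level curves of the function $\Psi$
in \eqref{eq:Psi}. This is where the number $2n-1$ enters.

\begin{theorem}[Inward variation]
\label{thm:shrink}
Let $\Omega$ be admissible, with $\mu_\Omega\in L_\beta$ for some $\beta>2$,
and let $\xi=\xi_n(\Omega)$. For small $\varepsilon>0$ there are smooth admissible
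domains $\Omega_\varepsilon$, of hyperbolic perimeter $\ell(\varepsilon)$,
and numbers $M(\varepsilon)$ with the following properties.
As $\varepsilon\downarrow0$, the domains increase to $\Omega$,
$\xi_n(\Omega_\varepsilon)\to\xi$, $M(\varepsilon)\to1$, and
\begin{gather}
|\Omega|-|\Omega_\varepsilon|\geq\int_0^\varepsilon\ell(\tau)^2\,d\tau,
\label{eq:darea}\\
M(\varepsilon)\log\frac{\xi}{\xi_n(\Omega_\varepsilon)}
\leq\int_0^\varepsilon\left[\kappa(\xi)\ell(\tau)-2\pi(2n-1)\right]d\tau+o(\varepsilon).
\label{eq:deig}
\end{gather}
\end{theorem}

\begin{proof}
We work on $\D$ with $\mu=\mu_\Omega$. The $n$th eigenfunction $(u,v)$
is smooth in $\D$, and belongs to $W^{1,2}(\D)\cap C(\overline\D)$.
Let $\Psi$ be given by \eqref{eq:Psi}, with $\Psi=0$ on $\T$,
and normalize so that $\int_\T|\nabla\Psi|\,|dz|=1$.
In an annulus adjacent to $\T$ we have $uv\neq0$, $\partial_r\Psi\geq c>0$, and
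\[
g:=\log|v/u|<0,\qquad g\in W^{1,2},\qquad g=g_0:=\log\xi\ \text{ on }\T .
\]
For small $\varepsilon$, the set $D_\varepsilon=\{\Psi<-\varepsilon\}$ is bounded
by a smooth radial graph $\Gamma_\varepsilon$, which lies within $O(\varepsilon)$
of $\T$ and tends to $\T$ in $C^1$. Put
$\Omega_\varepsilon=\varphi(D_\varepsilon)$ and
\[
M(\varepsilon)=\int_{\Gamma_\varepsilon}|\nabla\Psi|\,|dz|,\qquad
\delta(\varepsilon)=\int_{\Gamma_\varepsilon}(g_0-g)|\nabla\Psi|\,|dz| .
\]
Then $M(\varepsilon)=\int_{D_\varepsilon}\Delta\Psi$ increases to $1$, and
$\delta(\varepsilon)\to0$. Also
$\ell(\varepsilon)=\frac2m\int_{\Gamma_\varepsilon}\mu\,|dz|$.
The coarea formula and the Cauchy--Schwarz inequality give
\[
|\Omega|-|\Omega_\varepsilon|
=\int_0^\varepsilon\int_{\Gamma_\tau}\frac{(2\mu/m)^2}{|\nabla\Psi|}\,|dz|\,d\tau
\geq\int_0^\varepsilon\frac{\ell(\tau)^2}{M(\tau)}\,d\tau,
\]
which proves \eqref{eq:darea}.

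Next we estimate $\delta$. The outer normal to $\Gamma_\varepsilon$ is
$\n=\bar uv/|uv|$. By \eqref{eq:dirac},
\[
\nabla g-i\nabla\arg(uv)=2\partial_{\bar z}\log\frac{\bar v}{u}
=2\mu\left(\frac{\bar u}{\bar v}-\frac vu\right)=-4\mu\sinh g\;\n .
\]
Multiply by $\bar\n$, take real parts and integrate over $\Gamma_\varepsilon$.
The second term on the left gives the increment of $\arg(uv)$.
Since $uv=\xi zu^2$ on $\T$, this increment is $2\pi(2n-1)$
by Theorem~\ref{thm:osc}. Thus
\[
\int_{\Gamma_\varepsilon}\partial_\n g\,|dz|
=-4\int_{\Gamma_\varepsilon}\mu\sinh g\,|dz|-2\pi(2n-1).
\]
Moreover $\Delta\Psi/|\nabla\Psi|=4\mu\cosh g$. The divergence theorem
and the coarea formula now yield
\begin{equation}
\label{eq:delta}
\begin{split}
\delta'(\varepsilon)
&=\int_{\Gamma_\varepsilon}\left(\partial_\n g
+(g-g_0)\frac{\Delta\Psi}{|\nabla\Psi|}\right)|dz|\\
&=4\int_{\Gamma_\varepsilon}\mu\left[(g-g_0)\cosh g-\sinh g\right]|dz|-2\pi(2n-1)\\
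&\leq\kappa(\xi)\ell(\varepsilon)-2\pi(2n-1).
\end{split}
\end{equation}
In the last step we used that the bracket is at most $-\sinh g_0$,
because $\sinh$ is concave on $(-\infty,0]$.

It remains to relate $\delta$ to the eigenvalue. The normalized Riemann maps
of $D_\varepsilon$ tend locally uniformly to the identity, and
$\|\mu_{\Omega_\varepsilon}\|_2\leq\|\mu\|_2$. Hence
$\mu_{\Omega_\varepsilon}\to\mu$ in $L_2$. By Theorems~\ref{thm:S} and \ref{thm:osc},
$\xi_n(\Omega_\varepsilon)\to\xi$, and all other eigenvalues of $\Omega_\varepsilon$
stay at a distance at least $\gamma>0$ from $\xi$.

Let $S$ be the operator of Theorem~\ref{thm:S} for $\Omega_\varepsilon$,
transported to $L_2(\Gamma_\varepsilon)$. The self-adjoint operator
$\Lambda=(I-S)(I+S)^{-1}$ has the eigenvalues of $\Omega_\varepsilon$,
and our pair satisfies $\Lambda u=\bar\n v=e^gu$ on $\Gamma_\varepsilon$.
Integration along radii gives
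\begin{equation}
\label{eq:small}
\int_{\Gamma_\varepsilon}(g-g_0)^2|dz|
\leq C\varepsilon\int_{\D\setminus D_\varepsilon}|\nabla g|^2=o(\varepsilon),
\end{equation}
so that $\|(\Lambda-\xi)u\|^2=o(\varepsilon)$, while $\|u\|^2\to1/\xi$.
Let $u^\perp$ be the part of $u$ orthogonal to the $n$th eigenspace.
Because of the gap $\gamma$, both $\|u^\perp\|^2$ and
$\langle(\Lambda-\xi)u^\perp,u^\perp\rangle$ are $o(\varepsilon)$. Therefore
$\xi_n(\Omega_\varepsilon)=\langle\Lambda u,u\rangle/\|u\|^2+o(\varepsilon)$.
Finally, $|\nabla\Psi|=e^g|u|^2$ and \eqref{eq:small} give
\[
\frac{\xi\|u\|^2}{\langle\Lambda u,u\rangle}
=\frac1{M(\varepsilon)}\int_{\Gamma_\varepsilon}e^{g_0-g}|\nabla\Psi|\,|dz|
=1+\frac{\delta(\varepsilon)}{M(\varepsilon)}+o(\varepsilon).
\]
Taking logarithms and integrating \eqref{eq:delta}, we obtain \eqref{eq:deig}.
\end{proof}


\subsection{An isoperimetric inequality for all eigenvalues}
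\label{sec:iso}

The integrands in \eqref{eq:darea} and \eqref{eq:deig} are compared
by an elementary inequality.

\begin{lemma}
\label{lem:algebra}
Given $\vartheta,\xi_0\in(0,1)$, there is $\eta\in(0,1)$ such that
\begin{equation}
\label{eq:algebra}
A\,\frac{\xi\A'(\xi)}{\A(\xi)}\left[\kappa(\xi)\ell-2\pi(2n-1)\right]\leq(1-\eta)\ell^2
\end{equation}
whenever $n\geq1$, $0<\xi\leq\xi_0$, $0<A\leq\vartheta n\A(\xi)$
and $\ell\geq\sqrt{A^2+4\pi A}$.
\end{lemma}

\begin{proof}
In the notation of Theorem~\ref{thm:radial}, put $\nu=A/\A(\xi)\leq\vartheta n$
and $x=\ell/(\nu\ell_0)$. The hypothesis on $\ell$ says that
\[
1-x^2\leq\rho\,(1-1/\nu).
\]
By \eqref{eq:radial}, the left side of \eqref{eq:algebra} divided by $\ell^2$ is
\[
R=\frac{(s+1)x-(2n-1)/\nu}{sx^2}.
\]
We have $(s+1)x-sx^2=1+(sx-1)(1-x)$. If $x\geq1$, the last product
is nonpositive. If $x<1$, then $\nu>1$ and
\[
(sx-1)(1-x)\leq\frac s2(1-x^2)\leq\frac{s\rho}2\left(1-\frac1\nu\right)\leq1-\frac1\nu .
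\]
In both cases the numerator of $R$ is at most
$sx^2-(n-\nu)/\nu\leq sx^2-(1/\vartheta-1)$.
So $R\leq1-(1/\vartheta-1)/(16s)$ for $x\leq4$, and $R\leq2/x\leq1/2$ for $x\geq4$.
Since $s\leq2/\rho$ is bounded for $\xi\leq\xi_0$, the lemma follows.
\end{proof}

\begin{theorem}
\label{thm:iso}
For every admissible domain $\Omega$ and every $\xi\in(0,1)$,
\[
N(\Omega,\xi)\leq\frac{2|\Omega|}{\A(\xi)} .
\]
In particular, a smooth admissible domain satisfies
$|\Omega|\geq n\A(\xi_n(\Omega))$ for all $n\geq1$.
\end{theorem}

\begin{proof}
Suppose that the inequality fails for $\Omega_0$ and $\xi_0$. Put
\[
J_0=N(\Omega_0,\xi_0),\qquad\vartheta=\frac{2|\Omega_0|}{J_0\A(\xi_0)}<1,
\]
and take $\eta$ from Lemma~\ref{lem:algebra}. We minimize
\[
E(\Omega,J,\xi)=\frac{|\Omega|}{J\,\A(\xi)^{1+\eta}}
\]
over admissible $\Omega\subset\Omega_0$, integers $1\leq J\leq J_0$
and numbers $0<\xi\leq\xi_0$ such that $N(\Omega,\xi)\geq J$.

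\emph{Step 1: existence.} By \eqref{eq:radial}, $\A(\xi)\leq C\xi^2$
for $\xi\leq\xi_0$. With Theorem~\ref{thm:compact}(i), this gives
$E\geq c\,\xi^{-2\eta}$. So there is a minimizing sequence $(\Omega_j,J,x_j)$
with $x_j\to\xi>0$. Take the domains $G_i$ of Theorem~\ref{thm:compact}(ii),
and put $J_i=\min\{N(G_i,\xi),J\}$. Then $\sum J_i\geq J$. Hence for some $i$
we have $J_i\geq1$ and $|G_i|/J_i\leq\liminf|\Omega_j|/J$,
and $(G_i,J_i,\xi)$ is a minimizer.

Denote this minimizer by $(\Omega,J,\xi)$. Comparison with
$(\Omega_0,J_0,\xi_0)$ gives
\begin{equation}
\label{eq:toosmall}
2|\Omega|\leq\vartheta J\A(\xi).
\end{equation}
Moreover, if $\Omega'\subset\Omega$ is admissible, $\xi'\leq\xi$
and $N(\Omega',\xi')\geq J$, then
\begin{equation}
\label{eq:minimal}
1-\frac{|\Omega'|}{|\Omega|}\leq\log\frac{|\Omega|}{|\Omega'|}
\leq(1+\eta)\log\frac{\A(\xi)}{\A(\xi')} .
\end{equation}

\emph{Step 2: regularity.} Let $\varphi$ be a Riemann map of $\Omega$
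and $\mu=\mu_\Omega$. The eigenfunctions with eigenvalues in $[\xi,1/\xi]$
span a finite-dimensional space on which \eqref{eq:minmax} holds.
By Theorem~\ref{thm:S}(ii), it is contained in $W^{1,8/5}(\D)\subset W^{3/4,2}(\D)$.
For its elements, $r\mapsto\psi(r\,\cdot)\in L_2(\T)$ is therefore
H\"older continuous with exponent $1/4$ on $[1/2,1]$.
Using their restrictions in \eqref{eq:minmax}, we get
\[
N\left(\varphi(r\D),\ \xi-C(1-r)^{1/4}\right)\geq J
\]
for $r$ near $1$. Now \eqref{eq:minimal} yields
$\int_{r<|z|<1}\mu^2\leq C(1-r)^{1/4}$. Since $\mu\leq m/\rho$,
\[
\int_\D\mu^{17/8}\leq C\int_\D\mu^2\rho^{-1/8}<\infty .
\]
Theorem~\ref{thm:osc} thus applies, and $N(\Omega,\xi)=2n\geq J$ for some $n$,
with $\xi_n(\Omega)\geq\xi$. If $\xi_n(\Omega)>\xi$, the same restrictions would give
$N(\varphi(r\D),\xi)\geq J$ for $r$ near $1$, contradicting \eqref{eq:minimal}.
Hence $\xi_n(\Omega)=\xi$.

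\emph{Step 3: contradiction.} Take the domains $\Omega_\varepsilon$
of Theorem~\ref{thm:shrink}, and put
\[
\xi'=\min\{\xi,\xi_n(\Omega_\varepsilon)\},\qquad
d_\varepsilon=1-|\Omega_\varepsilon|/|\Omega| .
\]
Then $N(\Omega_\varepsilon,\xi')\geq2n\geq J$. By \eqref{eq:isop} and
\eqref{eq:darea}, $d_\varepsilon\geq c\varepsilon$ with $c>0$.
By \eqref{eq:isop} and \eqref{eq:toosmall}, Lemma~\ref{lem:algebra} applies
with $A=|\Omega_\tau|$ and $\ell=\ell(\tau)$ for $0<\tau\leq\varepsilon$.
Inserting it in \eqref{eq:deig} and using \eqref{eq:darea}, we obtain
\[
M(\varepsilon)\,\frac{\xi\A'(\xi)}{\A(\xi)}\log\frac{\xi}{\xi_n(\Omega_\varepsilon)}
\leq\frac{1-\eta}{|\Omega_\varepsilon|}\int_0^\varepsilon\ell(\tau)^2d\tau+o(\varepsilon)
\leq\left(1-\eta+o(1)\right)d_\varepsilon .
\]
Since $\xi'\to\xi$ and $M(\varepsilon)\to1$, it follows that
$\log(\A(\xi)/\A(\xi'))\leq(1-\eta+o(1))\,d_\varepsilon$.
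Then \eqref{eq:minimal} gives $d_\varepsilon\leq(1-\eta^2+o(1))\,d_\varepsilon$,
which is false for small $\varepsilon$.
\end{proof}


\subsection{The coherent problem}
\label{sec:coh}

A weight on the circle is encoded by a large domain whose distance to $\T$
varies with the weight. This turns Theorem~\ref{thm:iso} into \eqref{eq:intro}.

\begin{theorem}
\label{thm:main}
Let $0<\alpha<1$ and $-\infty\leq a<b\leq\infty$.
For every nonnegative $V\in L_{1/\alpha}(a,b)$ and every $n\geq1$,
\begin{equation}
\label{eq:main}
\lambda_n(V)\leq C_\alpha\,n^{-\alpha}\,\|V\|_{1/\alpha},\qquad
C_\alpha=\frac{(2\pi)^{1-\alpha}}{\Gamma(\alpha/2)\Gamma(1+\alpha/2)} .
\end{equation}
For each $n$ and each interval, $C_\alpha$ cannot be replaced by a smaller constant.
\end{theorem}

\begin{proof}
Let $Q$ be smooth and positive on $\T$. Suppose that $Q^{1/2}TQ^{1/2}$
has at least $J$ eigenvalues of modulus greater than $\lambda>0$. We claim that
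\begin{equation}
\label{eq:count}
J\leq2\left(\frac{\lambda_*}{\lambda}\right)^{1/\alpha}\int_\T Q^{1/\alpha}d\sigma .
\end{equation}
Approximating the eigenfunctions by continuous functions, we find
a $J$-dimensional space $Y\subset C(\T)$ on which
$\|Q^{1/2}Tf\|_2\geq\lambda\|Q^{-1/2}f\|_2$. For small $\varepsilon$, the domain
\[
G_\varepsilon=\left\{r\omega:\ \omega\in\T,\ r\geq0,\
1-r^2>\varepsilon Q(\omega)^{-1/\alpha}\right\}
\]
is smooth and admissible, and
$|G_\varepsilon|\sim4\pi\varepsilon^{-1}\int Q^{1/\alpha}d\sigma$.
On its boundary, $\rho^m=\varepsilon^mQ^{-1/2}$ and $\n=z+O(\varepsilon)$.
Let $(u,v)$ be the extension \eqref{eq:ext} of $f\in Y$.
Since $m<1/2$, the limits \eqref{eq:limits} give on $\partial G_\varepsilon$
\begin{align*}
u-\bar\n v&=\bar\n(zu-v)+O(\varepsilon^{1-m})
=\varepsilon^m\left(c_\alpha Q^{-1/2}f+o(1)\right),\\
u+\bar\n v&=\varepsilon^{-m}\left(2Q^{1/2}Tf+o(1)\right),
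\end{align*}
uniformly for $f$ in the unit sphere of $Y$. By \eqref{eq:minmax},
$N(G_\varepsilon,x_\varepsilon)\geq J$ for some $x_\varepsilon$ with
$1-x_\varepsilon\sim c_\alpha\varepsilon^\alpha/\lambda$. By \eqref{eq:asym},
$\A(x_\varepsilon)\sim4\pi\varepsilon^{-1}(\lambda/\lambda_*)^{1/\alpha}$.
Theorem~\ref{thm:iso} now gives \eqref{eq:count} as $\varepsilon\to0$.

The spectrum is symmetric, and $C_\alpha=(2\pi)^{1-\alpha}\lambda_*/\Gamma(\alpha)$.
So Theorem~\ref{thm:circle} and \eqref{eq:count} with $J=2n$ prove \eqref{eq:main}
for the weights on $\R$ that correspond to smooth positive $Q$.
These are dense, and the general case follows by continuity and extension by zero.

For sharpness, let $V_0(t)=\left(2/(1+t^2)\right)^\alpha$, which corresponds
to $Q=1$. Since $T1=\lambda_*$, we have
$\lambda_1(V_0)\geq2\pi\lambda_*/\Gamma(\alpha)=C_\alpha\|V_0\|_{1/\alpha}$.
Given $0<C<C_\alpha$, truncation yields a bounded, compactly supported weight $V_1$
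with $\lambda_1(V_1)>C\|V_1\|_{1/\alpha}$. Let $h$ be a corresponding eigenfunction,
and put $V=\sum_{j=1}^nV_1(\cdot-jL)$. For large $L$ the supports are disjoint,
so $\|V\|_{1/\alpha}=n^\alpha\|V_1\|_{1/\alpha}$. The matrix elements
of $iV^{1/2}KV^{1/2}$ between different translates of $h$ are $O(L^{\alpha-1})$.
The min-max principle gives $\lambda_n(V)>Cn^{-\alpha}\|V\|_{1/\alpha}$
for large $L$. Finally, $\lambda_n(V)/\|V\|_{1/\alpha}$ is invariant under
translations and dilations, so the support of $V$ can be placed in $(a,b)$.
\end{proof}

\begin{remark}
On $\R$ one has $iK=2\sin(\pi\alpha/2)\,\mathcal{D}^{-1}$, where $\mathcal{D}$
is the fractional Dirac operator with symbol
$\operatorname{sgn}(\zeta)|\zeta|^\alpha$. Thus the number of eigenvalues
of $V^{1/2}\mathcal{D}^{-1}V^{1/2}$ in $[1,\infty)$ is at most
\[
\frac1{2\pi}\left(\frac{\Gamma(1-\alpha/2)}{\Gamma(1+\alpha/2)}\right)^{1/\alpha}
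\int_\R V^{1/\alpha}dt,
\]
and this constant is sharp. This is the Cwikel--Lieb--Rozenblum form of the theorem.
\end{remark}

We finish with the coherent variational problem of \cite{OMT},
for the operator $K$ on a bounded interval:
\begin{equation}
\label{eq:problem}
\mathcal{J}[y]=\int_a^bF\left(t,y(t),Ky(t)\right)dt\longrightarrow\min,
\qquad y(a)=y_a,\quad y(b)=y_b .
\end{equation}
Here $y$ is real and Lipschitz, and $F$ is of class $C^2$.
The \emph{Morse index} at $y$ is the supremum of the dimensions of spaces
of Lipschitz variations, vanishing at $a$ and $b$,
on which the second variation is negative definite.

\begin{corollary}
\label{cor:morse}
Let $V$ be continuous and positive on $[a,b]$. Suppose that, along $y$,
the Hessian of $F$ in its last two arguments is at least
$\operatorname{diag}(1/V,-V)$. If $n\geq1$ is an integer and
\begin{equation}
\label{eq:threshold}
\int_a^b(C_\alpha V)^{1/\alpha}dt\leq n,
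\end{equation}
then the Morse index of \eqref{eq:problem} at $y$ is at most $2(n-1)$.
The right side of \eqref{eq:threshold} cannot be increased for any $n$.
\end{corollary}

\begin{proof}
In the direction $V^{1/2}h$, the second variation is at least
$\|h\|_2^2-\|V^{1/2}KV^{1/2}h\|_2^2$. The singular values of $V^{1/2}KV^{1/2}$
are $\lambda_1,\lambda_1,\lambda_2,\lambda_2,\ldots$, and
$\lambda_n\leq1$ by \eqref{eq:main}. This proves the bound.
Given $\varepsilon>0$, Theorem~\ref{thm:main} and continuity provide
a smooth positive $V$ on $[a,b]$ with $\lambda_n(V)>1$ and
$\int(C_\alpha V)^{1/\alpha}<n+\varepsilon$. For
$F(t,y,w)=\frac12(y^2/V-Vw^2)$ the index is at least $2n$,
because the admissible variations are dense in $L_2$.
\end{proof}


\section{Illustrative examples}
\label{sec:ex}

The first example compares \eqref{eq:main} with an explicit spectrum.
The second concerns a nonlinear problem, and the third uses other kernels.

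\begin{example}
Let $V_0(t)=\left(2/(1+t^2)\right)^\alpha$ on $\R$. The binomial series
and Gauss's formula give $Tz^j=\lambda_*\frac{(1-m)_j}{(1+m)_j}z^j$ for $j\geq0$,
and $z^{-j-1}$ has the opposite eigenvalue. Hence
\[
\lambda_n(V_0)=C_\alpha\|V_0\|_{1/\alpha}\prod_{j=1}^{n-1}\frac{2j-\alpha}{2j+\alpha} .
\]
There is equality in \eqref{eq:main} for $n=1$. As $n\to\infty$, the quotient
of the two sides tends to $\Gamma(1+\alpha/2)/\Gamma(1-\alpha/2)<1$.
So the asymptotics of this single weight do not reveal the best constant.
\end{example}

\begin{example}
Let $V$ be smooth and positive on a bounded interval $[a,b]$,
and consider the fractional pendulum
\[
\mathcal{J}[y]=\int_a^b\left(\frac{y^2}{2V}+V\cos(Ky)\right)dt\longrightarrow\min,
\qquad y(a)=y(b)=0 .
\]
The Hessian is $\operatorname{diag}(1/V,-V\cos(Ky))$. Under \eqref{eq:threshold},
every extremal therefore has Morse index at most $2(n-1)$.
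Since $1-\cos w\leq w^2/2$, we also have
\[
\mathcal{J}[y]-\mathcal{J}[0]\geq\frac{1-\lambda_1(V)^2}{2}\int_a^b\frac{y^2}V\,dt .
\]
Thus $y=0$ is a global minimizer whenever $C_\alpha\|V\|_{1/\alpha}\leq1$.
Above this threshold there are weights for which it is not even a local minimizer.
\end{example}

\begin{example}
Let $\gamma\in C^1(a,b)$ with $\gamma'>0$, let $P=\langle a,t,b,1,-1\rangle$, and
\[
k_\alpha(t,\tau)=\frac1{\Gamma(\alpha)}
\left(\frac{\gamma(t)-\gamma(\tau)}{\sqrt{\gamma'(t)\gamma'(\tau)}}\right)^{\alpha-1}.
\]
Define $\tilde V$ on $\gamma((a,b))$ by $V=(\gamma')^\alpha\,\tilde V\circ\gamma$.
Then $\|\tilde V\|_{1/\alpha}=\|V\|_{1/\alpha}$, and the unitary map
$h\mapsto\sqrt{\gamma'}\,h\circ\gamma$ carries $\tilde V^{1/2}K\tilde V^{1/2}$
to $V^{1/2}K_P^\alpha V^{1/2}$. Theorem~\ref{thm:main} therefore holds
for these kernels with the same sharp constant. The choice $\gamma(t)=e^{2t}$
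gives the difference kernel $\sinh^{\alpha-1}(t-\tau)/\Gamma(\alpha)$.
\end{example}


\end{document}
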